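\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}
\title{The Greedy Auction for Wireless Federated Learning: A One-Inequality Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), a base station (BS) can recruit mobile users through an auction over sub-channels and antennas. Le et al.\ proposed a primal-dual greedy algorithm for this auction. Their theorem states that the algorithm produces a feasible dual solution, and they deduce a bound on its approximation ratio and on the integrality gap. In this paper, we prove the theorem in full from one inequality that does not depend on the algorithm. The deduced bound cannot be proved as stated, because an instance with four users refutes both of its parts. The same inequality gives a corrected bound, which is the exact worst-case ratio of the algorithm. The greedy rule also fails to be truthful when users have several bids. Finally, we show that a standard rounding rule recovers the claimed ratio together with truthfulness, individual rationality and polynomial running time.
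\end{abstract}

\section{Introduction}
Federated learning lets mobile users train a common model while their data stay on their devices. Training consumes energy, so the users expect payment. Uploading the model occupies sub-channels and antennas, so the BS can admit only some of the users. Le et al.~\cite{le} address both issues with an auction in which each user offers several alternative bids and the BS accepts bids greedily.

The analysis in \cite{le} rests on its only theorem, Theorem~1, which states that the greedy algorithm yields a feasible solution to the dual of the relaxed welfare problem. Proposition~1 of \cite{le} then asserts that the approximation ratio and the integrality gap are at most
\begin{equation}\label{claimed}
\alpha_0=1+\frac{\kappa\Upsilon}{\Upsilon-S}.
\end{equation}
Here, $\Upsilon$ is the sum of the two weighted capacities, $S$ is the largest weighted size of a bid, and $\kappa$ is the largest ratio between the sizes of two bids of one user. However, the deduction needs the winners to have total size at least $\Upsilon-S$, whereas the algorithm stops as soon as \emph{one} resource runs out. All our references are to the September 2020 preprint.

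This paper makes three contributions:
\begin{itemize}
\item We prove Theorem~1 of \cite{le} at full strength by one substitution in inequality \eqref{key} below. Summing the same inequality bounds the welfare, without any use of duality.
\item We show that \eqref{claimed} bounds neither the ratio of the greedy algorithm nor the integrality gap. If $C$ is the smaller weighted capacity, the exact worst-case ratio is $\kappa\Upsilon/(C-S)$ for $S<C$ and is infinite otherwise.
\item We show that no individually rational payment makes the greedy rule truthful. With a different selection rule, adapted from \cite{dn}, we give a short proof of all three economic properties claimed in \cite{le}, with ratio $2\le\alpha_0$.
\end{itemize}
Section~\ref{related} reviews earlier work, and Section~\ref{model} fixes the model. The proofs are in Section~\ref{auction} and rely on no result of the cited papers. Section~\ref{examples} gives the counterexamples and the tight instances, and Section~\ref{conclusion} concludes.

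\section{Related Works}\label{related}
Auctions for recruiting FL participants were also studied in \cite{jiao,zhou}. The authors in \cite{zhu} earlier ranked bids by normalized value to allocate wireless resources. For the theorem considered here, the only earlier proof we know is the one in \cite{le}. It treats winners and losers separately, and for a loser it passes from the best bid to the other bids through a sequence of ratio comparisons.

Concerning knapsack problems, bounding the optimum by means of a threshold on value per unit size goes back to Dantzig~\cite{dantzig}. Our inequality is that idea combined with the parameter $\kappa$ of \cite{le}. Counting the fractional variables of a basic solution, as we do in Proposition~\ref{gap}, is also standard~\cite{fc}.

Concerning truthfulness, the work in \cite{nr} showed that Vickrey-Clarke-Groves (VCG) payments apply whenever welfare is maximized over a fixed range of allocations. The authors in \cite{dn} built such ranges for one resource by cutting it into $N^2$ parts, where $N$ is the number of bidders. The work in \cite{ktv} extended the method to any fixed number of resources and obtained a truthful approximation scheme; see also \cite[Sec.~4.1]{cek}. Thus, neither the existence of the mechanism in our Theorem~\ref{truthful} nor its technique is new. Our welfare argument for it is the two-resource form of \cite[Lemma~3.7]{dn}. It uses one fixed grid, whereas the schemes use a new grid for each guessed set of bids.

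Our analysis of the greedy algorithm uses the same elementary facts as \cite{le}, but differs in two ways: (a) a single inequality covers every bid of every user, before any winner is chosen; (b) its threshold is free, so it yields both dual feasibility and the sharp ratio.

\section{System Model: Federated Learning Services Market}\label{model}
Consider one BS with $B_{max}$ sub-channels and $A_{max}$ antennas, and a fixed set of $N$ users. The $i$th bid of user $n$ requests $b_{ni}\ge0$ sub-channels and $A_{ni}\ge0$ antennas, not both zero. We allow real requests. The bid claims a cost $v_{ni}$ and promises a local accuracy that is worth $\chi_{ni}$ to the BS. Its \emph{value} is $q_{ni}=\chi_{ni}-v_{ni}$. The learning and energy models of \cite{le} enter only through these numbers.

The utility of a winner is its payment $g_{ni}$ minus its true cost $V_{ni}$, and a loser has utility zero. A user may misreport any part of its list, but must be able to honor each bid. That is, it serves a winning bid with one of its true options that needs no more of either resource and is worth at least as much to the BS.

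Bids that exceed a capacity on their own, or that have negative value, are discarded. This does not weaken Theorem~\ref{main}. Its proof needs only that the winning values are nonnegative, which dual feasibility itself requires.

Given weights $\eta_b,\eta_a>0$, the \emph{size} of a bid is $s_{ni}=\eta_b b_{ni}+\eta_a A_{ni}$. We write
\begin{align*}
\Upsilon&=\eta_bB_{max}+\eta_aA_{max}, & S&=\max_{n,i}s_{ni},\\
C&=\min\{\eta_bB_{max},\eta_aA_{max}\}, & \kappa&=\max_{n,i,j}s_{ni}/s_{nj}\ge1,
\end{align*}
and $u^+=\max\{u,0\}$.

\section{Auction Mechanism Between BS and Mobile Users}\label{auction}
\subsection{Problem Formulation}
With the labels of \cite{le}, the welfare problem is
\begin{equation*}
\begin{aligned}
\textbf{P6:}\quad\max_x\quad&\sum_{n,i}q_{ni}x_{ni}\\
\text{s.t.}\quad&\sum_{n,i}b_{ni}x_{ni}\le B_{max},\quad\sum_{n,i}A_{ni}x_{ni}\le A_{max},\\
&\sum_i x_{ni}\le1\ \ \forall n,\quad x_{ni}\in\{0,1\}.
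\end{aligned}
\end{equation*}
Let $OP$ be its optimal value, and let $OP_f$ be the optimal value when $x_{ni}\in\{0,1\}$ is relaxed to $x_{ni}\ge0$. The integrality gap is $OP_f/OP$. The dual of the relaxation is
\begin{equation*}
\begin{aligned}
\textbf{P7:}\quad\min_{y,z,t\ge0}\quad&\sum_n y_n+zB_{max}+tA_{max}\\
\text{s.t.}\quad&y_n+zb_{ni}+tA_{ni}\ge q_{ni}\quad\forall n,i.
\end{aligned}
\end{equation*}
The display of \textbf{P7} in \cite{le} has ``max'' and interchanges $z$ and $t$ in the constraint. The form above is the one used in the proofs there.

A mechanism is \emph{truthful} if reporting the true list maximizes each user's utility, whatever the others report. It is \emph{individually rational} if that utility is never negative, and \emph{computationally efficient} if it runs in polynomial time.

\subsection{Approximation Algorithm Design}
Algorithm~\ref{greedy} restates Algorithm~4 of \cite{le}. The pseudocode there omits the update of the resource counters, which is needed to respect the capacities. It also computes $\psi$ before inserting the last winner, which gives $0/0$ if there is only one. Our proof covers that version of $\psi$ too, whenever it is defined.

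\begin{algorithm}[ht]
\caption{The Greedy Algorithm of \cite{le}}\label{greedy}
For each user $n$, choose a bid of largest value; call its value $q_n$ and its size $s_n$\;
Sort the users by nonincreasing \emph{density} $q_n/s_n$, breaking ties arbitrarily\;
Accept the chosen bids in this order, and stop at the first one that does not fit\;
Let $\mathcal U$ be the set of winners, $\varphi=\sum_{n\in\mathcal U}q_n$, $W=\sum_{n\in\mathcal U}s_n$ and $\psi=\varphi/W$\;
Set $y_n=q_n$ for $n\in\mathcal U$, $y_n=0$ otherwise, $z=\eta_b\kappa\psi$ and $t=\eta_a\kappa\psi$\;
\end{algorithm}

\subsection{Approximation Ratio Analysis}
Since $q_{ni}\le q_n$ and $s_n\le\kappa s_{ni}$, every bid satisfies, for every $\rho\ge0$,
\begin{equation}\label{key}
q_{ni}\;\le\;(q_n-\rho s_n)+\rho s_n\;\le\;(q_n-\rho s_n)^++\kappa\rho\,s_{ni}.
\end{equation}

\begin{theorem}[Theorem 1 of \cite{le}]\label{main}
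The output $(y,z,t)$ of Algorithm~\ref{greedy} is feasible for \textbf{P7}.
\end{theorem}
\begin{IEEEproof}
As a weighted average of winning densities, $\psi$ is nonnegative and at least every losing density, so $(q_n-\psi s_n)^+\le y_n$ for all $n$. Hence $y,z,t\ge0$, and \eqref{key} with $\rho=\psi$ gives $q_{ni}\le y_n+zb_{ni}+tA_{ni}$.
\end{IEEEproof}

\begin{prop}\label{ratio}
Algorithm~\ref{greedy} satisfies
\begin{equation}\label{post}
\varphi\le OP\le OP_f\le\frac{\kappa\Upsilon}{W}\,\varphi.
\end{equation}
If $S<C$, its approximation ratio and the integrality gap are at most $\kappa\Upsilon/(C-S)$.
\end{prop}
\begin{IEEEproof}
Let $\rho$ be the density of the last winner. Then $\rho\le\varphi/W$ and $\sum_n(q_n-\rho s_n)^+=\varphi-\rho W$. Multiply \eqref{key} by an optimal fractional $x_{ni}$ and sum, using $\sum_i x_{ni}\le1$ and $\sum_{n,i}s_{ni}x_{ni}\le\Upsilon$. Since $W\le\Upsilon\le\kappa\Upsilon$, we obtain
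\begin{equation*}
OP_f\le\varphi+\rho(\kappa\Upsilon-W)\le\varphi+\frac{\varphi}{W}(\kappa\Upsilon-W)=\frac{\kappa\Upsilon}{W}\,\varphi.
\end{equation*}
If nobody loses, then $OP_f=\sum_n q_n=\varphi$. Otherwise, the winners and the first loser together exceed one of the capacities, so $W+S>C$.
\end{IEEEproof}

On every run with $W\ge\Upsilon-S$, the condition used implicitly in \cite{le}, inequality \eqref{post} gives the factor $\alpha_0-1$. In general, the approximation ratio in Proposition~\ref{ratio} cannot be improved, as Section~\ref{tight} shows. The integrality gap, in contrast, is always bounded.

\begin{prop}\label{gap}
Every instance satisfies $OP_f\le3\,OP$. In particular, \eqref{claimed} does bound the integrality gap if $\kappa\ge2$ or $S\ge\Upsilon/2$.
\end{prop}
\begin{IEEEproof}
Add a slack variable to each of the $N+2$ constraints of the relaxation. A basic optimal solution has at most $N+2$ positive variables. Counting its slack, each user has at least one of them, and a user with a fractional variable has at least two. Thus, at most two users are fractional, and each contributes at most $q_n\le OP$. The other users form a feasible solution of \textbf{P6}. Either condition in the last claim gives $\alpha_0\ge3$.
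\end{IEEEproof}

\subsection{Modified Winner Selection and Payment}
Section~\ref{examples} shows that the greedy rule must be changed to obtain either the ratio $\alpha_0$ or truthfulness. Following \cite{dn}, we round the requests to
\begin{equation*}
\hat b_{ni}=\lceil N^2b_{ni}/B_{max}\rceil,\qquad\hat A_{ni}=\lceil N^2A_{ni}/A_{max}\rceil.
\end{equation*}

\begin{defn}
A set of bids, at most one per user, is \emph{admissible} if (i) it has at most two bids and respects both capacities, or (ii) its rounded requests sum to at most $N^2$ for each resource.
\end{defn}

Admissible sets are feasible for \textbf{P6}. They remain admissible when a bid is deleted or its requests are lowered. The modified mechanism selects an admissible set of largest total value $\Phi$ and makes the VCG payment
\begin{equation*}
g_{ni}=v_{ni}+\Phi-\Phi_{-n}
\end{equation*}
for each winning bid. Here, $\Phi_{-n}$ is the largest value of an admissible set containing no bid of user $n$, with $N$ unchanged. It does not depend on the report of user $n$.

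\subsection{Properties}
\begin{theorem}\label{truthful}
The modified mechanism has approximation ratio at most $2\le\alpha_0$. It is individually rational, truthful and computationally efficient.
\end{theorem}
\begin{IEEEproof}
First, remove from an optimal solution a bid with the most sub-channels and a bid with the most antennas, which may coincide. The removed bids satisfy (i). The others use at most a fraction $1-1/N$ of each capacity, so their rounded requests sum to at most $N^2(1-1/N)+N=N^2$, and they satisfy (ii). Hence $OP\le2\Phi$.

Next, fix the reports of all users except $n$, and let $\Phi$ be the selected value when $n$ is truthful. Its utility is then $\Phi-\Phi_{-n}\ge0$, where $\Phi=\Phi_{-n}$ if it loses. This proves individual rationality. Suppose instead that $n$ wins with a reported bid of worth $\chi'$ and claimed cost $v'$, in a set of value $\Phi'$, and serves it with its true option $j$. Since $\chi_{nj}\ge\chi'$, its utility is
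\begin{equation*}
v'+\Phi'-\Phi_{-n}-V_{nj}\le\bigl[\Phi'-(\chi'-v')+(\chi_{nj}-V_{nj})\bigr]-\Phi_{-n}.
\end{equation*}
Replace the reported bid by option $j$, or delete it if that option has negative value. The resulting set is admissible under the truthful report, so the bracket is at most $\Phi$. This proves truthfulness.

Finally, the sets of type (i) can be enumerated in $O(M^2)$ steps, where $M$ is the number of bids. The best value of type (ii) is $F_N(N^2,N^2)$, where $F_0=0$ and
\begin{equation*}
F_n(b,a)=\max\Bigl\{F_{n-1}(b,a),\ \max_{i:\,\hat b_{ni}\le b,\ \hat A_{ni}\le a}\bigl[q_{ni}+F_{n-1}(b-\hat b_{ni},a-\hat A_{ni})\bigr]\Bigr\}
\end{equation*}
for integers $0\le b,a\le N^2$. This takes $O((M+N)N^4)$ steps, and the payments need at most $N$ repetitions of the computation.
\end{IEEEproof}

\section{Numerical Examples}\label{examples}
The first two examples use $B_{max}=A_{max}=100$, $\eta_b=2$ and $\eta_a=1$, one of the settings simulated in \cite{le}. Thus, $\Upsilon=300$.

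\subsection{Failure of the Claimed Bound}
Four users submit one bid each:
\begin{center}
\begin{tabular}{l|cccc}
User&1&2&3&4\\\hline
Sub-channels&1&1&51&51\\
Antennas&2&100&2&2\\
Value&1&10&10&10\\
Size&4&102&104&104
\end{tabular}
\end{center}
Here, $\kappa=1$ and $S=104$, so $\alpha_0=1+300/196<2.54$. Algorithm~\ref{greedy} accepts user~1 and stops at user~2, so $\varphi=1$. User~2 conflicts with everybody, and users~3 and~4 conflict with each other, so $OP=11$. Setting every variable to $100/106$ is fractionally feasible. Therefore,
\begin{equation*}
\frac{OP}{\varphi}=11>\alpha_0,\qquad\frac{OP_f}{OP}\ge\frac{3100}{106\cdot11}>2.65>\alpha_0.
\end{equation*}
Both assertions of \cite[Proposition~1]{le} fail on this instance. The second failure does not depend on how the pseudocode is read.

\subsection{Failure of Truthfulness}
User~2 has one bid, with requests $(95,95)$ and value $285$, so its density is $1$. User~1 has two bids, with requests $(10,10)$ and $(20,20)$ and true values $50$ and $55$. If user~1 is truthful, its second bid is chosen, has density $55/60<1$, and loses.

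Now let user~1 overstate its costs by $10$ and $20$, so that the values become $40$ and $35$. Its first bid is then chosen, has density $40/30>1$, and wins. This report could be the true list of another user, so any individually rational payment covers the claimed cost. Hence, the lie raises the utility of user~1 from $0$ to at least $10$.

\subsection{Tightness of the Corrected Bound}\label{tight}
Fix any capacities, weights, $\kappa\ge1$ and $0<S\le\Upsilon$. By rescaling and symmetry, assume $\eta_b=\eta_a=1$ and $B_{max}=C$. Let $0<\delta<\min\{1,S,C\}$ and $w=(C-S)^++\delta$, so that $w<C$. Take the following users:
\begin{itemize}
\item $k$ users, each with one bid $(w/k,0)$ of density $1+2\delta$;
\item one user with the bid $(\min\{S,C\},(S-C)^+)$, of size $S$ and density $1+\delta$;
\item $k$ users, each with a bid $(\kappa B_{max}/k,\kappa A_{max}/k)$ of value $\kappa\Upsilon/k$ and a bid $(B_{max}/k,A_{max}/k)$ of value $(1-\delta)\kappa\Upsilon/k$.
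\end{itemize}
For large $k$, every bid fits on its own and the instance has the prescribed $S$ and $\kappa$. The last group has density $1$. Algorithm~\ref{greedy} accepts the first group and then stops, because $w+\min\{S,C\}=C+\delta$. The second bids of the last group fit together, so
\begin{equation*}
\frac{OP}{\varphi}\ge\frac{(1-\delta)\kappa\Upsilon}{(1+2\delta)\bigl((C-S)^++\delta\bigr)}.
\end{equation*}
As $\delta\to0$, the right side tends to $\kappa\Upsilon/(C-S)$ if $S<C$ and to infinity otherwise. With Proposition~\ref{ratio}, this determines the worst-case ratio over real requests for every choice of the parameters.

\section{Conclusion}\label{conclusion}
We derived the dual feasibility theorem of \cite{le} from one threshold inequality. The welfare bound that \cite{le} draws from this theorem is false as stated, and the same inequality replaces it with the sharp ratio $\kappa\Upsilon/(C-S)$ for $S<C$. Finally, we showed that the originally claimed ratio and all three economic properties hold once the greedy rule is replaced by the rounding method of \cite{dn}.

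\end{document}
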